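# The Price of Sharing Leaves Across Outcomes in Honest Causal Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts who evaluate a policy on several outcomes can grow one causal forest for all of them. I determine what this costs in a randomized experiment with $N$ subjects and a fixed number $M$ of outcomes. Suppose that the leaves are chosen without the estimation sample, the noise variance is bounded below, and the vector of conditional effects has a density on $\mathbb R^M$. Then every forest of leafwise differences in means has mean squared error at least of order $N^{-4/(M+4)}$, whatever the shape of its leaves. The exponent is sharp. Under bounded conditional second moments, I convert any bounded pilot estimator into such a forest while adding $O(N^{-2/(M+4)})$ to its root mean squared error. This needs no smoothness and no condition on the covariates. For the larger class of honest nonnegative weighting estimators, the worst-case price in mean squared error is exactly of order $N^{-4/(M+3)}$ when $M\ge2$. In both simulation designs of Nareklishvili (2023), joint sample-split forests cannot beat $N^{-2/3}$, while suitably built separate forests reach $N^{-4/5}$ up to logarithms.

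## 1 Introduction

A policy experiment usually records several outcomes, and the effect on each may vary across subjects. Nareklishvili (2023) proposes to estimate these effects together. Her multivariate causal forest compresses the covariates by partial least squares, splits on a covariance-weighted criterion, and averages every outcome over the same leaves. She argues that the method saves computation and improves precision.

Each stage could be refined, for instance with nonlinear components or a better splitting rule. All such refinements still use the same leaves for every outcome. I ask how accurate the method can become as long as it keeps this feature.

My first contribution concerns forests whose leaves are fixed before the estimation sample is seen. If the effect vector has a density and the noise does not vanish, their mean squared error is at least of order $N^{-4/(M+4)}$ (Theorem 5.1). The bound holds separately for each such model. It allows arbitrary measurable leaves, chosen with full knowledge of the true effects. The number of outcomes thus creates a curse of dimensionality that no reduction of the covariates can remove.

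My second contribution is a forest that attains this rate, up to the error of a pilot estimator, whenever conditional second moments are bounded (Theorem 6.1). It rests on an approximation result of separate interest. A partition into $K$ cells generally approximates a bounded random vector in $\mathbb R^M$ only to within $K^{-1/M}$. I show that an average of cell means over several partitions achieves $O(K^{-2/M})$ for every distribution, and that the partitions can be learned from data.

My third contribution covers forests that redraw the sample split for each tree and inspect the covariates of the estimation sample. Here I assume only that the weights are nonnegative, total at most one in each arm, are common to all outcomes, and ignore the subject's own outcome. For $M\ge2$, a smooth model with Gaussian noise forces an error of order $N^{-4/(M+3)}$ (Theorem 5.2). The bound survives fitting partial least squares on the full sample. Under bounded conditional second moments, a weighting estimator attains this rate up to the error of its pilots (Theorem 6.2).

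## 2 Related Literature

Honest causal trees and forests are due to Athey and Imbens (2016) and Wager and Athey (2018). Segal and Xiao (2011) and Ćevid et al. (2022) develop forests that share weights across responses. Schmid et al. (2022) compare joint and separate ensembles by simulation, and separate fits win in the designs where the responses depend on different features. Sun et al. (2025) show that common weights can help synthetic control when outcomes share a low-rank structure.

The closest lower bound is that of Tan et al. (2022). They show that a single honest, axis-aligned tree has risk at least of order $N^{-2/(s+2)}$ on an additive model with $s$ active covariates, even with an oracle partition. Lin and Jeon (2006), Tan et al. (2024), and Cattaneo et al. (2026) prove other limits for trees and forests. These results concern one outcome and rely on axis alignment or on the splitting rule. My bounds cover whole forests with arbitrary leaves, and their exponents depend on the number of outcomes. I know of no earlier bound of this kind.

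Arlot and Genuer (2014) show that averaging trees can square their approximation error. Mourtada et al. (2020) and O'Reilly (2024) obtain related results for Mondrian and oblique forests. These analyses use a smooth regression function and a regular covariate density, and the full gain holds away from the boundary. Lemma 6.1 obtains the squared error without these conditions, by choosing each partition in response to the preceding ones.

Several proof ideas are borrowed. The lower bounds are in the spirit of the saturation of positive operators (Korovkin, 1960), and Theorem 5.2 uses the change of measure of Chapman and Robbins (1951). Feeding accumulated error into the next step is the principle of approachability (Blackwell, 1956) and of sigma-delta quantization (Daubechies and DeVore, 2003). Controlling an inner product through the sum of its arguments goes back to Minty (1962). The packing argument in Lemma 6.2 is that of Dudley (1974) and Bronshtein and Ivanov (1975). The weights in Theorem 6.2 resemble the balancing weights of Zubizarreta (2015), with a constraint modeled on the condition of Stone (1977).

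## 3 Problem Formulation

Subject $i$ has characteristics $X_i\in\mathbb R^D$, a randomized policy $P_i\in\{0,1\}$, and a square-integrable outcome $Y_i\in\mathbb R^M$. I condition on the assignments throughout, and suppose that $N\ge36$ and that each arm has at least $N/3$ subjects. Subjects are independent and identically distributed within each arm, and $X_i$ has the same law in both arms. Write

$$Y_i=\mu_{P_i}(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad \theta=\mu_1-\mu_0 .$$

With $X$ an independent draw of the characteristics, the risk of an estimator is

$$R(\hat\theta)=\mathbb E\|\hat\theta(X)-\theta(X)\|^2 .$$

**Definition 3.1 (Sample-split forest).** *Divide the subjects into fixed sets $S^{tr}$ and $S^{est}$. A tree $\xi$ consists of a countable measurable partition $\Pi_\xi$ of $\mathbb R^D$ and a subsample $S_\xi\subseteq S^{est}$. At $x$, it reports the treated mean minus the control mean of $Y_i$ among the members of $S_\xi$ in the leaf of $x$. It reports zero if either arm is absent from that leaf. A sample-split forest is an average of finitely or infinitely many trees, where the trees and their mixing weights depend only on the training data and external randomization.*

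This class contains Algorithm 1 of Nareklishvili (2023) when the components and splits are fitted on $S^{tr}$. It also contains every variant with other components, splitting rules, depths, or subsample sizes.

**Definition 3.2 (Honest weighting estimator).** *An honest weighting estimator has the form*

$$\hat\theta(x)=\sum_{i=1}^N(2P_i-1)\,w_i(x)\,Y_i, \tag{1}$$

*where the scalar weights are nonnegative and sum to at most one in each arm. The weight $w_i(x)$ may depend on all characteristics, external randomization, and every outcome vector except $Y_i$.*

Every sample-split forest belongs to this class. So do the subsampled honest forests of Wager and Athey (2018), applied to vector outcomes. Both definitions permit the estimator to be tailored to the true model.

## 4 Examples

**Example 1: Two Simulated Experiments.** The designs in Sections 8 and 9 of Nareklishvili (2023) have nondegenerate Gaussian characteristics, Gaussian noise, and two outcomes. Their effects are, respectively,

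$$\theta(x)=(x_3x_4,\ x_1x_2)\qquad\text{and}\qquad\theta(x)=(x_2+0.5x_1,\ x_3+0.5x_1).$$

In both designs $\theta(X)$ has a density on $\mathbb R^2$, and the arm means are polynomials of degree at most two.

**Example 2: One Index per Outcome.** Let $M\ge2$, let $X$ be uniform on $[0,1]^{M-1}$, and let $\mu_0=0$. Set

$$\theta_m(x)=e^{x_m}\quad(m<M),\qquad \theta_M(x)=M+x_1+\dots+x_{M-1}.$$

The errors are $\mathcal N(0,\Omega)$ and independent of the characteristics, for any positive definite $\Omega$. Each effect is a smooth monotone function of one linear index. Together, the effects trace a strictly convex surface in $\mathbb R^M$.

## 5 Asymptotic Properties

### 5.1 Assumptions

**Assumption 5.1 (Noise floor).** *For some $\sigma>0$, $\mathbb E[\|\varepsilon_i\|^2\mid X_i]\ge\sigma^2$ almost surely.*

The errors may have any correlation across outcomes.

**Assumption 5.2 (Full-dimensional effects).** *The law of $\theta(X)$ has a nonzero absolutely continuous component on $\mathbb R^M$.*

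This holds if $X$ has a density and $\theta$ is continuously differentiable, with a Jacobian of rank $M$ at some point of the support. The effects may be strongly correlated.

### 5.2 Lower Bounds

**Theorem 5.1.** *Under Assumptions 5.1 and 5.2, every sample-split forest satisfies*

$$R(\hat\theta)\ge c\,N^{-4/(M+4)},$$

*where $c>0$ depends only on $\sigma$ and the law of $\theta(X)$.*

*Proof.* See Appendix A.0.1. □

Leaf membership is symmetric: if $x'$ shares a leaf with $x$, then $x$ shares it with $x'$. As a result, every tree shrinks the effects, and this part of the bias cannot cancel across trees. A bias of order $h^2$ confines most of the weight to subjects whose effects lie within $O(h)$ of the target in all $M$ coordinates. Only about $Nh^M$ subjects qualify.

General weights need not be symmetric. They can balance subjects on opposite sides of a target, unless its effect lies near the boundary of the convex hull of all effects. Example 2 places every subject on that boundary.

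**Theorem 5.2.** *In Example 2, every honest weighting estimator satisfies*

$$\mathbb E\|\hat\theta(x)-\theta(x)\|^2\ge c\,N^{-4/(M+3)}\qquad\text{for all }x\in[0,1]^{M-1},$$

*where $c>0$ depends only on $M$ and $\Omega$.*

*Proof.* See Appendix A.0.2. □

Nareklishvili (2023) fits the components before splitting the sample, so her leaves depend slightly on the estimation outcomes. This dependence does not improve the rate.

**Proposition 5.1.** *Divide the sample into a fixed number of folds. Let each tree report leafwise differences in means over subjects outside its own training set. Its leaves may depend on all characteristics, its training outcomes, and the totals of $(1,X_i^\top)^\top Y_i^\top$ over each entire fold. Suppose that all index sets are drawn independently of the data. Suppose also that, for a randomly drawn tree and a constant $c_0>0$, every fold has at least $c_0N$ subjects outside the training set, except with probability $O(1/N)$. Then the forest obeys the bound of Theorem 5.2 for all large $N$.*

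*Proof.* See Appendix A.0.3. □

The proposition covers partial least squares on centered outcomes, with the number of components chosen by pooled cross-validated squared error.

These bounds also limit inference. Whenever the squared bias is negligible relative to the total variance, the covariance ellipsoid in Example 2 has an axis of length at least of order $N^{-2/(M+3)}$.

## 6 Estimation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^M$. The symbol $C$ denotes absolute constants, and $C_M$ denotes constants depending only on $M$.

### 6.1 A Forest That Attains the Bound

The following algorithm partitions the space of effects. Each new tree splits on the effect plus the error accumulated by the earlier trees.

> **Algorithm 1: Partitions with Error Feedback**
>
> **Require:** points $Z_1,\dots,Z_n\in\mathbb B$.
>
> **Ensure:** partitions $\Pi_1,\dots,\Pi_T$ of $\mathbb B$.
>
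> Set $T=\lfloor n^{2/(M+4)}\rfloor$, $h=T^{-1/2}$, $h_j=2^{j/2}h$, and $\phi_0\equiv0$. Form $T$ disjoint batches of size $b=\lfloor n/T\rfloor$. For $t=1,\dots,T$:
>
> 1. The level of $z$ is the least integer $j\ge0$ with $\|\phi_{t-1}(z)\|\le2^j$. Its score is $z+2^{-j}\phi_{t-1}(z)\in[-2,2]^M$.
> 2. For each level $j$, cover $[-2,2]^M$ by $\lceil4/h_j\rceil^M$ disjoint cubes of side $h_j$. A cell consists of the points of one level whose scores lie in one cube.
> 3. A cell is occupied if it contains a point of batch $t$. Make each occupied cell a leaf of $\Pi_t$. Pool the other cells, and cut the pool into leaves by a grid of mesh $h$ on $z$.
> 4. On an occupied cell $\ell$ with batch mean $\hat z_\ell$, set $\phi_t(z)=\phi_{t-1}(z)+z-\hat z_\ell$. Elsewhere set $\phi_t=\phi_{t-1}$.

**Lemma 6.1.** *Let $Z,Z_1,\dots,Z_n$ be independent draws from any law $\nu$ on $\mathbb B$. Let $\bar z_t(z)$ be the $\nu$-mean of the leaf of $z$ in $\Pi_t$. Each partition from Algorithm 1 has at most $5\cdot6^Mn^{M/(M+4)}$ leaves, and*

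$$\mathbb E\Big\|Z-\frac1T\sum_{t=1}^T\bar z_t(Z)\Big\|^2\le C_M\,n^{-4/(M+4)}.$$

*Proof.* See Appendix A.0.4. □

To obtain a causal forest, divide each arm into three nearly equal parts. On the first part, fit any pilot $\tilde\theta$ with $\|\tilde\theta\|\le B$. Run Algorithm 1 on the values $\tilde\theta(X_i)/B$ from the second part, and assign $x$ to the leaf of $\tilde\theta(x)/B$. Compute leafwise differences in means on the third part, and average the $T$ trees. Define

$$v(x)=\sum_{p=0}^1\mathbb E\big[\|Y_i\|^2\mid X_i=x,\ P_i=p\big].$$

**Theorem 6.1.** *For every $B>0$, this sample-split forest satisfies*

$$R(\hat\theta)^{1/2}\le R(\tilde\theta)^{1/2}+C_MB\,N^{-2/(M+4)}+7\big(\mathbb E[v(X)-B^2]_+\big)^{1/2}.$$

*Proof.* See Appendix A.0.5. □

The last term vanishes when $v\le B^2$. Taking $\tilde\theta=\theta$ and $B^2=2\sup v$, and combining with Theorem 5.1, gives the exact rate in each model.

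**Corollary 6.1.** *If Assumptions 5.1 and 5.2 hold and $v$ is bounded, the infimum of the risk over all sample-split forests is of order $N^{-4/(M+4)}$.*

### 6.2 Weights That Attain the Bound

Fix $z_1,\dots,z_n\in\mathbb B$ with $n\ge2$. Call an $n\times n$ matrix $V$ *admissible* if it is nonnegative, has zero diagonal, and has unit row sums. Define

$$J(V)=\sum_{i=1}^n\Big(\Big\|z_i-\sum_jV_{ij}z_j\Big\|^2+\sum_jV_{ij}^2\Big).$$

Thus $J$ adds the squared bias and the variance incurred when each point is reconstructed from the others. Put $r_M(n)=n^{-4/(M+3)}$ for $M\ge2$, and $r_1(n)=(\log n)^2/n$.

**Lemma 6.2.** *The minimum of $J$ over admissible matrices is at most $Cn\,r_M(n)$ when $M\ge2$, and at most $C\log n$ when $M=1$.*

*Proof.* See Appendix A.0.6. □

These weights might rely heavily on a few subjects and so magnify the errors of a pilot. The next lemma limits the total use of each subject.

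**Lemma 6.3.** *Some admissible $V$ has all column sums at most $3$ and satisfies $J(V)\le Cn\,r_M(n)$.*

*Proof.* See Appendix A.0.7. □

Fit pilots $\tilde\mu_0,\tilde\mu_1$, bounded in norm by $B$, on half of each arm. In arm $p$, label the remaining subjects $1,\dots,n$, and set $z_i=\tilde\mu_p(X_i)/B$ and $z_0=\tilde\mu_p(x)/B$. For these $n+1$ points, minimize $J$ over admissible matrices with column sums at most $3$. This is a strictly convex quadratic program. Use $w_i(x)=V_{0i}$ in (1), and give the pilot subjects weight zero.

**Theorem 6.2.** *If $v\le B^2$, this honest weighting estimator satisfies*

$$R(\hat\theta)^{1/2}\le3\sum_{p=0}^1\big(\mathbb E\|\tilde\mu_p(X)-\mu_p(X)\|^2\big)^{1/2}+CB\,r_M(N)^{1/2}.$$

*Proof.* See Appendix A.0.8. □

Taking exact pilots shows that Theorem 5.2 is sharp. It also shows that no model with bounded $v$ forces a slower rate on this class than Example 2 does. For one outcome the added error is nearly parametric, so the polynomial loss comes from sharing the weights.

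### 6.3 Joint and Separate Estimation

Separate estimation applies the constructions above with $M=1$ to each outcome.

**Corollary 6.2.** *The following risk bounds hold. The separate estimators use clipped least squares pilots.*

| Model | Class | Every joint estimator | Separate estimation |
|---|---|---|---|
| Example 1 | Sample-split forests | $\ge cN^{-2/3}$ | $O(N^{-4/5}\log^2N)$ |
| Example 2 | Sample-split forests | $\ge cN^{-4/(M+3)}$ | $O(N^{-4/5})$ |
| Example 2 | Honest weights | $\ge cN^{-4/(M+3)}$ | $O(N^{-1}\log^2N)$ |

*Proof.* See Appendix A.0.9. □

## 7 Conclusion

Under the conditions of Corollary 6.1, better components and splitting rules can bring a joint sample-split forest to the rate $N^{-4/(M+4)}$ and no further. General honest weights improve the worst-case price by exactly one dimension when $M\ge2$. Faster rates require a different kind of estimator, such as one with outcome-specific leaves or negative weights.

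The results have three limits. The attaining forest splits on learned scores that change from tree to tree, and I make no claim that standard greedy software reaches its rate. The estimator of Theorem 6.2 is a weighting rule, and I do not show that subsampled forests with rectangular leaves can always match it. Finally, the comparisons concern rates for fixed $M$, so they leave room for gains from joint splitting in small samples.

## Appendix

### A.0.1 Theorem 5.1

*Proof.* Let $\nu$ be the law of $Z=\theta(X)$. By the Hardy–Littlewood maximal inequality for finite measures,

$$\nu^*(z)=\sup_{r>0}r^{-M}\nu\{z':\|z'-z\|\le r\}$$

is finite for Lebesgue-almost every $z$. Assumption 5.2 therefore gives $L<\infty$ and $\delta>0$ such that the set $A=\{z:\nu^*(z)\le L,\ \|z\|\ge\delta\}$ has $\nu(A)>0$.

Condition on the training data and the external randomization, so that the trees are fixed. It suffices to bound the conditional risk $R$, which may be assumed finite.

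Draw a tree $\xi$ from the forest independently of $X$, and let $\ell$ be its leaf containing $X$. Given $(\xi,\ell)$, draw two further variables, independently of each other and of $X$:

- $X'$ follows the law of the characteristics conditioned on $\ell$.
- $I$ is Bernoulli, with mean equal to the probability that $\ell$ contains members of $S_\xi$ from both arms.

Put $Z'=\theta(X')$, and write the forest in the form (1). Given which estimation subjects fall in a leaf, their characteristics follow the law conditioned on that leaf. Hence, for every measurable set $F$,

$$\mathbb E\,\hat\theta(x)=\mathbb E[IZ'\mid X=x],\qquad \mathbb E\sum_{P_i=1}w_i(x)1\{X_i\in F\}=\mathbb P(I=1,\ X'\in F\mid X=x). \tag{2}$$

The pair $(Z,Z')$ is exchangeable given $(\xi,\ell,I)$. Therefore

$$\Delta:=\mathbb E[Z^\top(Z-IZ')]=\mathbb E[(1-I)\|Z\|^2]+\tfrac12\mathbb E[I\|Z-Z'\|^2]. \tag{3}$$

By (2), Jensen's inequality, and Cauchy–Schwarz, $\Delta\le s\sqrt R$, where $s^2=\mathbb E\|Z\|^2$.

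Set $h=N^{-1/(M+4)}$ and consider the event $G=\{Z\in A,\ I=1,\ \|Z-Z'\|\le h\}$. Markov's inequality, applied to each term of (3), gives

$$\mathbb P(G)\ge\nu(A)-\Delta/\delta^2-2\Delta/h^2 .$$

Given all characteristics, the weights are fixed and the estimation errors $\varepsilon_i$ are independent and centered. Thus $R\ge\sigma^2\,\mathbb E\sum_iw_i(X)^2$. By (2) and Cauchy–Schwarz,

$$\mathbb P(G)=\mathbb E\sum_{i\in S^{est},\,P_i=1}w_i(X)\,1\{Z\in A,\ \|\theta(X_i)-Z\|\le h\}\le\frac{\sqrt R}{\sigma}\sqrt{NLh^M}.$$

Since $Nh^M=h^{-4}$ and $h\le1$, the two bounds on $\mathbb P(G)$ yield

$$\nu(A)\le\frac{\sqrt R}{h^2}\Big[s(2+\delta^{-2})+\frac{\sqrt L}{\sigma}\Big].$$

Hence $R\ge ch^4$. □

### A.0.2 Theorem 5.2

*Proof.* Fix $x$ and let $a=(-e^{-x_1},\dots,-e^{-x_{M-1}},1)^\top$. Then $1\le\|a\|^2\le M$ and $a^\top\theta(x)\ge1$. For every $y$ in the cube,

$$a^\top\big(\theta(x)-\theta(y)\big)=\sum_{m<M}\big(e^{y_m-x_m}-1-(y_m-x_m)\big)\ge\frac{\|y-x\|^2}{2e}. \tag{4}$$

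Set $h=N^{-1/(M+3)}$, $\rho=h^2/(2e)$, and $\tau^2=a^\top\Omega a$. Condition on $\mathcal X=(X_1,\dots,X_N)$, and define

$$u_i=\rho\,1\{P_i=1,\ \|X_i-x\|_\infty\le h\},\qquad \mu_i'=\mu_{P_i}(X_i)-u_i\,\Omega a/\tau^2 .$$

Let $\mathbb E'$ denote expectation when the same estimator receives independent outcomes $Y_i\sim\mathcal N(\mu_i',\Omega)$.

By (4), $a^\top\mu_i'\le a^\top\theta(x)-\rho$ for every treated subject, and the right side is positive. Every control has $\mu_i'=0$. Writing $W_i=(2P_i-1)w_i(x)$, it follows that

$$a^\top\sum_iW_i\mu_i'\le a^\top\theta(x)-\rho .$$

Let $\eta=\eta(\mathcal X)$ be any bound satisfying

$$\Big\|\mathbb E'\sum_iW_i(Y_i-\mu_i')\Big\|\le\eta . \tag{5}$$

Then $\mathbb E'[a^\top(\theta(x)-\hat\theta(x))]\ge\rho-\|a\|\eta$.

Under the true conditional law, the likelihood ratio of the altered law has second moment $e^\Lambda$, where $\Lambda=\sum_iu_i^2/\tau^2$. Cauchy–Schwarz gives

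$$\mathbb E\big[\|\hat\theta(x)-\theta(x)\|^2\mid\mathcal X\big]^{1/2}\ge\rho\,e^{-\Lambda/2}/\sqrt M-\eta .$$

Because $Nh^{M+3}=1$,

$$\mathbb E\Lambda\le\frac{N\rho^2(2h)^{M-1}}{\lambda_{\min}(\Omega)}=\frac{2^{M-1}}{4e^2\lambda_{\min}(\Omega)}=:\kappa .$$

Applying Jensen's inequality to the square root and to the exponential,

$$\big(\mathbb E\|\hat\theta(x)-\theta(x)\|^2\big)^{1/2}\ge\frac{e^{-\kappa/2}}{2e\sqrt M}\,N^{-2/(M+3)}-\mathbb E\eta . \tag{6}$$

For an honest weighting estimator, $W_i$ is independent of $Y_i$ under the altered law. Thus (5) holds with $\eta=0$. □

### A.0.3 Proposition 5.1

*Proof.* Inequality (6) does not use honesty, and $N^{-1/2}=o(N^{-2/(M+3)})$. It therefore suffices to establish (5) with $\mathbb E\eta=O(N^{-1/2})$. By linearity, I may fix the randomization, treat one tree, and then average.

Let $U$ be the set of subjects outside the training set of the tree. Let $H_i$ contain $(1,X_i^\top)^\top$ in the block belonging to the fold of $i$, and zeros elsewhere. Then $\|H_i\|\le\sqrt M$. Stack the rows $H_i^\top$ and $(Y_i-\mu_i')^\top$, for $i\in U$, into matrices $H$ and $E$.

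Given the characteristics and the training outcomes, the weights depend on $E$ only through $H^\top E$. Suppose that $H^\top H$ is invertible, and put $\Gamma=(H^\top H)^{-1}H^\top E$. Gaussian least squares residuals are independent of $H^\top E$, so $\mathbb E'[E\mid H^\top E]=H\Gamma$. Since $\sum_i|W_i|\le2$, the left side of (5) is at most

$$2\sqrt M\,\mathbb E'\|\Gamma\|_F\le2\big(M\operatorname{tr}\Omega\cdot\operatorname{tr}[(H^\top H)^{-1}]\big)^{1/2}.$$

The second moment matrix of $(1,X^\top)^\top$ is positive definite. Chebyshev's inequality within each fold shows that $\lambda_{\min}(H^\top H)\ge c'N$ for some $c'>0$, except with probability $O(1/N)$. On that event the display is $O(N^{-1/2})$. Off it, use the bound $2\,\mathbb E'\max_i\|Y_i-\mu_i'\|\le2(N\operatorname{tr}\Omega)^{1/2}$. Hence $\mathbb E\eta=O(N^{-1/2})$. □

To see that partial least squares is covered, note that every deflated covariate is an affine function of the original ones. By induction, the directions and fitted coefficients on any union of folds depend on the outcomes only through the fold totals. The pooled validation error is a function of these totals and the characteristics, plus $\sum_i\|Y_i\|^2$. The last term is the same for every number of components.

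### A.0.4 Lemma 6.1

*Proof.* Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu;\mathbb R^M)$. I use the elementary bound

$$\mathbb E\frac1{1+S}\le\min\Big\{1,\frac1{kp}\Big\}\qquad\text{for }S\sim\text{Binomial}(k,p). \tag{7}$$

*Number of leaves.* Each update has norm at most $2$, so $\|\phi_{t-1}(z)\|<2T$. Every level that occurs therefore has $2^j\le4T$, which gives $h_j\le2$. The number of cells is at most

$$\sum_{j\ge0}(6/h_j)^M\le4\cdot6^Mh^{-M}=:K .$$

The pool adds at most $(3/h)^M$ leaves. Since $h^{-M}\le n^{M/(M+4)}$, the count follows. Moreover, $b\ge n/(2T)\ge h^{-M-2}/2$, so $K/b\le C_Mh^2$.

*Decomposition.* For a cell $\ell$ at step $t$, let $p_\ell$ be its $\nu$-mass, $\bar z_\ell$ its $\nu$-mean, and $n_\ell$ its batch count. On occupied cells put $\alpha_t(z)=z-\bar z_\ell$ and $\beta_t(z)=\bar z_\ell-\hat z_\ell$. On the pool put $\gamma_t(z)=z-\bar z_t(z)$. Set each function to zero elsewhere. Then

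$$\phi_t=\phi_{t-1}+\alpha_t+\beta_t,\qquad z-\bar z_t(z)=\alpha_t(z)+\gamma_t(z). \tag{8}$$

Condition on the earlier batches and on the cell memberships of batch $t$. Then $\phi_{t-1}$ and $\alpha_t$ are fixed, and $\beta_t$ has mean zero. On an occupied cell, its total variance is at most $1/n_\ell\le2/(1+n_\ell)$. By (7),

$$\mathbb E\|\beta_t\|_\nu^2\le2K/b\le C_Mh^2 . \tag{9}$$

Given the earlier batches, the pool has expected mass $\sum_\ell p_\ell(1-p_\ell)^b\le K/b$. Its leaves have diameter at most $\sqrt M\,h$. Thus

$$\mathbb E\|\gamma_t\|_\nu^2\le Mh^2K/b\le C_Mh^4 . \tag{10}$$

*The accumulated error stays bounded.* On an occupied cell $\ell$ of level $j$, define

$$s_\ell=\int\|z-\bar z_\ell\|^2\,\nu(dz\mid\ell),\qquad c_\ell=\int\phi_{t-1}(z)^\top(z-\bar z_\ell)\,\nu(dz\mid\ell).$$

The score lies in a cube of side $h_j$, so its total variance on $\ell$ is at most $Mh_j^2/4$. Expanding that variance and dropping the nonnegative term from $\phi_{t-1}$ gives $s_\ell+2^{1-j}c_\ell\le Mh_j^2/4$. Consequently, for every $z\in\ell$,

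$$s_\ell+2c_\ell\le2^j(s_\ell+2^{1-j}c_\ell)\le Mh^24^{j-1}\le Mh^2\big(\tfrac14+\|\phi_{t-1}(z)\|^2\big).$$

The last step uses $\|\phi_{t-1}(z)\|>2^{j-1}$ when $j\ge1$. The left side is the mean of $\|\phi_{t-1}+\alpha_t\|^2-\|\phi_{t-1}\|^2$ over $\ell$.

Sum over occupied cells with weights $p_\ell$, and add the orthogonal contribution (9). Since $h^2=1/T$,

$$\mathbb E\|\phi_t\|_\nu^2\le(1+M/T)\,\mathbb E\|\phi_{t-1}\|_\nu^2+C_M/T .$$

Iterating from $\phi_0=0$ gives $\mathbb E\|\phi_T\|_\nu^2\le e^MC_M$.

*Conclusion.* By (8),

$$z-\frac1T\sum_t\bar z_t(z)=\frac{\phi_T(z)}T-\frac1T\sum_t\beta_t(z)+\frac1T\sum_t\gamma_t(z).$$

The first term has mean square at most $C_M/T^2=C_Mh^4$. The $\beta_t$ are martingale differences, so (9) bounds the mean square of the second by $C_Mh^2/T=C_Mh^4$. Convexity and (10) give the same bound for the third. Finally, $h^4\le4n^{-4/(M+4)}$. □

### A.0.5 Theorem 6.1

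*Proof.* Each part contains at least $N/12$ subjects from each arm. Let $Q_t$ replace a function of the characteristics by its population means on the leaves of tree $t$, and let $\bar Q=T^{-1}\sum_tQ_t$. Then

$$\theta-\hat\theta=(\mathrm{Id}-\bar Q)(\theta-\tilde\theta)+(\mathrm{Id}-\bar Q)\tilde\theta+(\bar Q\theta-\hat\theta).$$

The operator $\mathrm{Id}-\bar Q$ is an average of orthogonal projections. The first term therefore has root mean square at most $R(\tilde\theta)^{1/2}$. Lemma 6.1, applied conditionally on the pilot, bounds that of the second by $C_MBN^{-2/(M+4)}$.

For the third term, condition on the first two parts of the sample. By convexity, it suffices to bound the error of each tree. Consider a leaf of mass $p_\ell$, with $v_\ell=\mathbb E[v(X)\mid X\in\ell]$ and arm counts $n_{0\ell},n_{1\ell}$.

If both counts are positive, the leaf estimate has conditional mean squared error at most $v_\ell(1/n_{0\ell}+1/n_{1\ell})$. Otherwise, its squared error is $\|\mathbb E[\theta(X)\mid X\in\ell]\|^2\le2v_\ell$. Both quantities are at most $2v_\ell\sum_p(1+n_{p\ell})^{-1}$. By (7), the integrated error of tree $t$ is at most

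$$48\sum_\ell v_\ell\min\{p_\ell,1/N\}\le48\Big(\frac{B^2|\Pi_t|}{N}+\mathbb E[v(X)-B^2]_+\Big).$$

The leaf count in Lemma 6.1 and Minkowski's inequality complete the proof. □

### A.0.6 Lemma 6.2

*Proof.* The rows can be optimized separately. Let $\omega_i\le5$ be the minimal cost of row $i$. Fix an integer $k\ge1$ and put $\rho=k^{-1/4}$. Call $i$ *exposed* if there is a unit vector $a_i$ for which fewer than $k$ indices $j\ne i$ satisfy $a_i^\top(z_i-z_j)\le\rho^2$.

Suppose that $i$ is not exposed. Consider the compact convex set of averages of the other points with all weights at most $1/k$. For every unit vector $a$, this set contains a point $y$ with $a^\top(z_i-y)\le\rho^2$. By separation, its distance from $z_i$ is at most $\rho^2$. Hence $\omega_i\le\rho^4+1/k=2/k$.

Now let $n_k$ be the number of exposed indices, and suppose that $n_k>0$. Join two of them if $a_i^\top(z_i-z_j)\le\rho^2$ or $a_j^\top(z_j-z_i)\le\rho^2$. This graph has average degree at most $2k-2$. By Turán's theorem, it has an independent set $\mathcal I$ of size at least $n_k/(2k)$. Put $y_i=z_i+a_i$. For distinct $i,j\in\mathcal I$,

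$$\|y_i-y_j\|^2\ge4(z_i-z_j)^\top(a_i-a_j)>8\rho^2 .$$

The open balls of radius $\rho$ around these points are therefore disjoint.

Let $F$ be the convex hull of $\{z_i:i\in\mathcal I\}$. Each $z_i$ maximizes $a_i^\top z$ over $F$, so $y_i$ is at distance exactly one from $F$. The balls thus lie in the shell

$$\big(F+(1+\rho)\mathbb B\big)\setminus\big(F+(1-\rho)\mathbb B\big).$$

By convexity, the inner body contains a translate of the outer body scaled by $\lambda=(1-\rho)/(1+\rho)$. The outer body lies in $3\mathbb B$, and $1-\lambda^M\le2M\rho$. Comparing volumes gives $|\mathcal I|\rho^M\le2M3^M\rho$. Therefore

$$n_k\le Ak^q,\qquad A=4M3^M,\quad q=(M+3)/4 .$$

For $0<t<5$, take $k=\lceil2/t\rceil\le7/t$. Every index with $\omega_i>t$ is then exposed, so

$$\sum_i\omega_i\le\int_0^5\min\{n,\ A(7/t)^q\}\,dt .$$

For $M=1$ the integral is at most $C\log n$. For $M\ge2$ it is at most $7\frac q{q-1}A^{1/q}n^{1-1/q}$. Here $q/(q-1)\le5$, and $A^{1/q}$ is bounded uniformly in $M$. □

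### A.0.7 Lemma 6.3

*Proof.* Assign prices $\pi_j\ge0$ with $\sum_j\pi_j=1$ to the columns. I first construct an admissible $V$ with

$$J(V)\le Cn\,r_M(n)\qquad\text{and}\qquad\sum_{i,j}V_{ij}\pi_j\le3 . \tag{11}$$

Order the indices by decreasing price. Cut them into consecutive blocks $G_1,\dots,G_L$ of sizes $2,4,8,\dots$, where the last may be incomplete. Then $2^L\le2n$. Apply Lemma 6.2 within each block. If the last block is a singleton, put all its weight on the cheapest member of the preceding block, which adds at most $5$ to $J$.

For $M\ge2$, the bounds on the block costs form a geometric series with ratio $2^{1-4/(M+3)}\ge2^{1/5}$. For $M=1$, they sum to at most $CL^2$. This proves the first inequality in (11).

The two rows of $G_1$ use each other, so together they pay at most one. For $l\ge2$, each row of $G_l$ pays at most the lowest price in $G_{l-1}$. Since $|G_l|\le2|G_{l-1}|$, these rows pay at most $2\sum_{j\in G_{l-1}}\pi_j$ in total. Summing over blocks proves the second inequality.

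The admissible matrices that satisfy the first inequality form a compact convex set $\mathcal V$, which does not depend on $\pi$. The minimax theorem for bilinear functions gives

$$\min_{V\in\mathcal V}\max_j\sum_iV_{ij}=\max_\pi\min_{V\in\mathcal V}\sum_{i,j}V_{ij}\pi_j\le3 .\qquad□$$

### A.0.8 Theorem 6.2

*Proof.* Fix an arm $p$ and condition on the pilots. Write $X_0=X$ and $d=\mu_p-\tilde\mu_p$. The minimizer $V$ is unique, so it is equivariant under permutations of the exchangeable points $X_0,\dots,X_n$.

Every row therefore has the same expected cost. By Lemma 6.3, that cost is at most $Cr_M(n+1)$. Exchangeability and the column constraint also give

$$\mathbb E\sum_jV_{0j}\|d(X_j)\|^2=\frac1{n+1}\,\mathbb E\sum_{i,j}V_{ij}\|d(X_j)\|^2\le3\,\mathbb E\|d(X)\|^2 . \tag{12}$$

The error in this arm is

$$\sum_jV_{0j}Y_j-\mu_p(X_0)=\sum_jV_{0j}\varepsilon_j+B\Big(\sum_jV_{0j}z_j-z_0\Big)+\sum_jV_{0j}d(X_j)-d(X_0).$$

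The weights do not depend on these errors $\varepsilon_j$, and $\mathbb E[\|\varepsilon_j\|^2\mid X_j]\le B^2$. Each of the first two terms thus has mean square at most $CB^2r_M(n+1)$. By convexity and (12), the last two terms together have root mean square at most $(1+\sqrt3)(\mathbb E\|d(X)\|^2)^{1/2}$.

Since $N/6\le n+1\le N$, it holds that $r_M(n+1)\le6r_M(N)$. Average over the pilots and add the two arms by Minkowski's inequality. □

### A.0.9 Corollary 6.2

*Proof.* The lower bounds are Theorems 5.1 and 5.2.

For the upper bounds, fit each outcome by least squares within each arm of the pilot sample. Use quadratic polynomials in Example 1, and the functions $1$, $x_m$, $e^{x_m}$ in Example 2. These models are correctly specified, and the regressors have finite fourth moments.

Express the normalized sample Gram matrix in a basis that is orthonormal in the population. By Chebyshev's inequality, its smallest eigenvalue is at least $1/2$, except with probability $O(1/N)$. On that event, the expected integrated squared error of least squares is $O(1/N)$.

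Let $f$ be the scalar target, either an arm mean or an effect, and clip its estimate to $[-B,B]$ with $B\ge1$. Clipping is a contraction with bounded range, so the pilot has risk at most

$$O(B^2/N)+2\,\mathbb E\big[(|f(X)|-B)_+^2\big].$$

In Example 2, a large constant $B$ makes this tail term vanish and ensures $v\le B^2$. In Example 1, both $f^2$ and $v$ are $O(1+\|x\|^4)$. Gaussian tails then show that a large multiple $B$ of $\log N$ makes this tail term and $\mathbb E[v(X)-B^2]_+$ of order $O(1/N)$.

Apply Theorem 6.1 with $M=1$ for the first two rows of the table, and Theorem 6.2 with $M=1$ for the third. Summing over the outcomes gives the stated risks. □
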